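# On the intermediate-point criterion for G-preinvex and semistrictly G-preinvex functions without continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study real functions on an open convex subset of $\mathbb R^n$ that satisfy the convexity inequality for one fixed weight $\alpha$, and only at pairs of points where their values differ. With no regularity assumption, we prove that such a function becomes $\alpha$-convex when it is lowered to its infimum (possibly $-\infty$) at the points where the inequality fails. Each of these points is a limit of a minimizing sequence. For invex sets under Condition C, this replaces the continuity in a theorem of Luo and Wu by necessary and sufficient conditions along segments. Their endpoint hypothesis is shown to be redundant. We also prove that, for $\alpha\ne1/2$, a measurable function of this kind on all of $\mathbb R^n$ is convex or almost everywhere constant, and that this is false for $\alpha=1/2$.

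*MSC:* 90C26; 26B25; 39B62

*Keywords:* G-preinvex functions; Semistrictly G-preinvex functions; Intermediate-point inequality; Jensen convexity; Measurability

## 1. Introduction

Generalized convexity is useful in optimization only when it can be verified, so criteria that test a single point of each segment are of interest. Preinvex functions were introduced in [14]. Yang and Li [15] defined semistrictly preinvex functions and gave intermediate-point criteria for them. Antczak [1] introduced G-preinvex functions, and Luo and Wu [7] introduced the semistrict version. Theorem 3 of [7] assumes Condition C, continuity of $f$, and the endpoint inequality $f(y+\eta(x,y))\le f(x)$. It states that the strict inequality at one fixed weight, imposed only when $f(x)\ne f(y)$, makes $f$ both G-preinvex and semistrictly G-preinvex. For $G(t)=t$, it is noted there that lower semicontinuity suffices. Further relations among these classes appear in [6,12,13], and vector-valued analogues in [11]. To our knowledge, the existing criteria of this type assume either some semicontinuity or one of the generalized convexity properties in advance.

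Much more is known when the inequality is imposed on *all* pairs. A Jensen convex function on an open convex set is continuous once it is bounded above on an open set [2], on a set of positive measure [10], or on a second category set with the Baire property [8]. These theorems do not apply when pairs with equal values are exempt. In fact their conclusion fails, even for bounded Borel functions (Example 1).

In this paper we locate this failure, with no regularity assumption: it can occur only at limits of minimizing sequences, and lowering the function to its infimum at the offending points removes it. Under Condition C, we deduce necessary and sufficient criteria that contain all three theorems of [7]. The weight $1/2$ turns out to behave differently from every other weight.

Section 2 contains definitions and examples. The results are stated in Section 3, Section 4 concludes, and the proofs are collected in the Appendix.

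## 2. Preliminaries

We fix $\alpha\in(0,1)$ and write
$$\beta=1-\alpha,\qquad \mathbb F=\mathbb Q(\alpha),\qquad \Sigma=\{\alpha^i\beta^j: i,j=0,1,2,\dots\}.$$

**Definition 1** ([14]). A set $K\subseteq\mathbb R^n$ is *invex* with respect to $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ if $y+\lambda\eta(x,y)\in K$ for all $x,y\in K$ and $\lambda\in[0,1]$.

**Condition C** ([9]). For all $x,y\in K$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

**Definition 2** ([1,7]). Let $f:K\to\mathbb R$, and let $G:f(K)\to\mathbb R$ be strictly increasing. The function $f$ is *G-preinvex* if
$$G(f(y+\lambda\eta(x,y)))\le\lambda G(f(x))+(1-\lambda)G(f(y))$$
for all $x,y\in K$ and $\lambda\in[0,1]$. It is *semistrictly G-preinvex* if the inequality holds strictly whenever $f(x)\ne f(y)$ and $0<\lambda<1$.

We have applied $G$ to both sides of the inequalities in [1,7], so that $G^{-1}$ is not needed. As pointed out in [16], these are properties of $G\circ f$. Continuity of $G$, which is assumed in [1,7], is not required for our theorems. The two intermediate-point conditions of [7] read as follows, for all $x,y\in K$:
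$$f(x)\ne f(y)\ \Longrightarrow\ G(f(y+\alpha\eta(x,y)))<\alpha G(f(x))+\beta G(f(y)),\tag{1}$$
$$G(f(y+\alpha\eta(x,y)))\le\alpha G(f(x))+\beta G(f(y)).\tag{2}$$

**Definition 3.** The *sections* of $f$ are the functions
$$\varphi(t)=G(f(y+t\eta(x,y))),\qquad 0<t<1,$$
where $x,y\in K$.

From now on, $U$ denotes a nonempty open convex subset of $\mathbb R^n$, $n\ge1$.

**Definition 4.** A function $h$ on $U$ is *$\alpha$-convex* if $h(\alpha x+\beta y)\le\alpha h(x)+\beta h(y)$ for all $x,y\in U$, and *Jensen convex* if it is $\frac12$-convex. A function $h:U\to\mathbb R$ is *conditionally $\alpha$-convex* if
$$h(x)\ne h(y)\ \Longrightarrow\ h(\alpha x+\beta y)\le\alpha h(x)+\beta h(y).\tag{3}$$
A point $m\in U$ is a *peak* of $h$ if $m=\alpha x+\beta y$ and $h(m)>\alpha h(x)+\beta h(y)$ for some $x,y\in U$.

These notions do not change when $\alpha$ and $\beta$ are interchanged.

**Definition 5.** For $h:U\to\mathbb R$, let
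$$M(h)=U\cap\bigcap_{c>\inf h}\overline{\{h<c\}}$$
be the set of limits in $U$ of minimizing sequences. We call $h$ *flat* if $M(h)=U$.

Following the idea of [3], we call $T\subseteq U$ a *test set* if every real Jensen convex function on $U$ that is bounded above on $T$ is continuous, and hence convex. Sets of positive Lebesgue measure [10] and second category sets with the Baire property [8] are test sets; see also [4]. In particular, every measurable function is bounded above on a test set.

In the examples, $K=\mathbb R$, $\eta(x,y)=x-y$ and $G(t)=t$.

**Example 1.** Let $f$ be the indicator function of $\mathbb F$. If exactly one of $x,y$ lies in $\mathbb F$, then $\alpha x+\beta y\notin\mathbb F$, so (1) holds. The function is bounded and Borel. It is neither preinvex nor semistrictly preinvex, since the point $1$ lies between $0$ and a point outside $\mathbb F$. For $\alpha=1/2$, the indicator function of $\mathbb Z$ is an upper semicontinuous example of the same kind.

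**Example 2.** Let $\alpha=1/2$, $f(0)=1$, and $f(x)=x^2$ for $x\ne0$. If $x+y=0$, then $f(x)=f(y)$. For the remaining pairs, (1) follows from the strict convexity of $x^2$. Thus (1) holds, but $f$ is not convex. Its only peak is $0$.

**Example 3.** Let $a:\mathbb R\to\mathbb R$ be a nonzero $\mathbb F$-linear map with $a(1)=0$, and let $f(x)=a(x)^2+e^x$. Then (1) holds. The function is not convex, because it is unbounded on every interval. Since $a$ vanishes on a dense set, the infimum of $f$ on $(s,t)$ is $e^s$. As $f(x)\ge e^x$, we have $M(\varphi)=\emptyset$ for every nonconstant section $\varphi$.

## 3. Main results

The first theorem describes the structure of conditionally $\alpha$-convex functions. Parts (a)–(c) assume no regularity.

**Theorem 1.** *Let $h:U\to\mathbb R$ be conditionally $\alpha$-convex. Let $P$ be its set of peaks, let $\mu=\inf h\ge-\infty$, and define*
$$g(x)=\begin{cases}h(x),&x\notin P,\\ \mu,&x\in P.\end{cases}$$

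*(a) The function $g$ is $\alpha$-convex, and it is either real-valued or identically $-\infty$. Moreover, $P\subseteq\{g=\mu\}\subseteq M(h)$.*

*(b) If $m\in P$, $x,y\in U$ and $\alpha x+\beta y=m$, then $\min\{g(x),h(m)\}=\min\{g(y),h(m)\}$.*

*(c) If $\alpha\ne1/2$ and $m\in P$, then $g=\mu$ on $U\cap(2m-U)$.*

*(d) If $h$ is Lebesgue measurable, then $P$ is a null set and $g$ is a real-valued continuous convex function.*

The next theorem is the improved criterion.

**Theorem 2.** *Let $K$ be invex with respect to $\eta$, let $\eta$ satisfy Condition C, and let $f$ satisfy (1). Then $f(y+\eta(x,y))\le f(x)$ for all $x,y\in K$, and the following are equivalent.*

*(a) $f$ is both G-preinvex and semistrictly G-preinvex.*

*(b) Every section $\varphi$ is bounded above on a test set, and every point of $M(\varphi)$ minimizes $\varphi$.*

*(c) Every section $\varphi$ is measurable, and $\varphi(t)\le\operatorname{ess\,limsup}_{s\to t}\varphi(s)$ for all $t\in(0,1)$.*

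*If $\alpha\ne1/2$, they are also equivalent to each of the following.*

*(d) Every section is bounded above on a test set, and every flat section is constant.*

*(e) Every section is measurable, and every almost everywhere constant section is constant.*

*Even without the boundedness assumption, the second half of (b) implies (2). So does the second half of (d) when $\alpha\ne1/2$.*

On open convex sets, one condition on a single sublevel set can replace the conditions on all sections.

**Theorem 3.** *Let $h:U\to\mathbb R$ be conditionally $\alpha$-convex.*

*(a) Let $\alpha\ne1/2$. Suppose that, for some $c>\inf h$, either $\{h<c\}$ lies in a compact subset of $U$, or $U=\mathbb R^n$ and $\{h<c\}$ is not dense. Then $h$ is $\alpha$-convex. It is convex if it is also bounded above on a test set.*

*(b) If $\alpha\ne1/2$, $U=\mathbb R^n$ and $h$ is measurable, then $h$ is convex or almost everywhere constant.*

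*(c) Let $\alpha=1/2$, and suppose that $\{h<c\}$ lies in a compact subset of $U$ for some $c>\inf h$. Then either $h$ is Jensen convex, or $h$ is obtained from a real Jensen convex function $g$ by raising its value at one point $m$ to some $d>g(m)$, where*
$$\min\{g(x),d\}=\min\{g(2m-x),d\}\qquad\text{for all }x\in U\cap(2m-U).$$
*Conversely, every function obtained in this way is conditionally $\frac12$-convex.*

Theorem 3 applies to $h=G\circ f$ when $K=U$, $\eta(x,y)=x-y$ and (1) holds. Whenever it shows that $h$ is convex, Theorem 2 gives semistrict G-preinvexity as well.

Theorem 2 contains the three theorems of [7].

- In Theorem 3 of [7], $f$ and $G$ are continuous, so (b) holds, and the endpoint inequality need not be assumed. Lower semicontinuous sections also satisfy (b). However, (b) asks for lower semicontinuity only at limits of minimizing sequences, and (e) asks for none.
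- In Theorem 1 of [7], $f$ is G-preinvex and satisfies (1). Its sections are convex by Lemma 5 below, so (b) holds.
- In Theorem 2 of [7], $f$ is semistrictly G-preinvex and satisfies (2). Then (1) holds, and Lemma 5 shows that the sections are $\alpha$-convex. A nonconstant section is bounded above between any two points at which its values differ. Hence all sections are continuous, and (b) holds.

The hypotheses cannot simply be omitted. By Example 1, the second half of each of (b)–(e) in Theorem 2 is needed, and the second alternative in Theorem 3(b) occurs. By Example 3, boundedness is needed in Theorem 2(b) and (d). By Example 2, the restriction $\alpha\ne1/2$ is needed wherever it appears.

## 4. Conclusions

On an open convex set, a conditionally $\alpha$-convex function differs from an $\alpha$-convex one (possibly identically $-\infty$) only at limits of minimizing sequences. This makes the classical regularity theory of Jensen convex functions available. Under Condition C, it yields exact criteria for (1) to imply G-preinvexity together with semistrict G-preinvexity.

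Two questions remain. We have not classified the possible peak sets, or the values taken on them, when $h$ is flat. It would also be useful to know whether Theorem 1 has an analogue for the vector-valued functions of [11].

## Appendix. Proofs of theorems

We use the following known result.

**Lemma 1** (Kuhn [5]). *If $g:U\to\mathbb R$ is $\alpha$-convex, then $g(\lambda x+(1-\lambda)y)\le\lambda g(x)+(1-\lambda)g(y)$ for all $x,y\in U$ and $\lambda\in\mathbb F\cap[0,1]$.*

In particular, such a $g$ is Jensen convex. Two standard consequences will be needed. First, for $z\in U$ and $v,w\in\mathbb R^n$,
$$g(z+av+bw)\to g(z)\qquad\text{as }(a,b)\to(0,0)\text{ in }\mathbb F^2.\tag{4}$$
For the upper estimate, write $z+av+bw$ as a convex combination of $z$, $z\pm rv$ and $z\pm rw$, with $r>0$ a fixed small rational. The lower estimate then follows from $2g(z)\le g(z+u)+g(z-u)$. Second, if $z,z+v\in U$, the usual comparison of slopes shows that $t\mapsto g(z+tv)$ is Lipschitz on $\mathbb F\cap[0,1]$.

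In Lemmas 2–4, $h:U\to\mathbb R$ is conditionally $\alpha$-convex. The first of them is the contraction step that also underlies the sequences used in [7].

**Lemma 2.** *Let $u,p\in U$, and put $Q(\sigma)=[h(u+\sigma(p-u))-h(u)]/\sigma$ for $\sigma\in\Sigma$. If $Q(\sigma)\ne0$, then $Q(\alpha\sigma)\le Q(\sigma)$ and $Q(\beta\sigma)\le Q(\sigma)$. In particular, if $h(p)<h(u)$, then*
$$h(u+\sigma(p-u))\le h(u)-\sigma(h(u)-h(p))\qquad\text{for all }\sigma\in\Sigma.\tag{5}$$

**Proof.** Apply (3) to the points $u$ and $u+\sigma(p-u)$, in both orders. Inequality (5) follows by induction. □

Call $v$ a *witness* for $m$ if $m+\beta v$ and $m-\alpha v$ lie in $U$ and both have values below $h(m)$. By (3), these two values are then equal, and $m$ is a peak if and only if it has a witness. By (5), if $v$ is a witness, then so is $\sigma v$ for every $\sigma\in\Sigma$.

**Lemma 3.** *Let $m$ be a peak with witness $v_0$. Let $p\in U$, $c>h(p)$ and $\delta>0$. Then $m$ has a witness*
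$$v=av_0+b(p-m),\qquad a,b\in\mathbb F\cap[-\delta,\delta],$$
*with $h(m+\beta v)<c$.*

**Proof.** Translate so that $m=0$, and put $d=h(0)$. Decreasing $\delta$, we may assume that
$$D=\{av_0+bp:\ a,b\in\mathbb F\cap[-\delta,\delta]\}\subseteq U.$$
For $v\in D$, put $h_1(v)=h(\beta v)$ and $h_2(v)=h(-\alpha v)$. The set $S$ of witnesses in $D$ is nonempty, since it contains $\alpha^kv_0$ for large $k$. On $S$ we have $h_1=h_2<d$.

Let $\nu=\inf_Sh_1<d$. It suffices to prove $\nu\le h(p)$. Suppose instead that $\nu>h(p)$. In particular, $\nu$ is finite.

*Step 1: $h_1\ge\nu$ on $D$.* Suppose that $w\in D$ and $h_1(w)<\nu$. Fix $N$ with
$$\alpha^N(h_2(w)-\nu)<(d-\nu)/2.$$
Take any $v\in S$ whose value $e=h_1(v)=h_2(v)$ is below $(d+\nu)/2$, and put $w_k=v+\alpha^k(w-v)\in D$. By (5),
$$h_1(w_k)\le e-\alpha^k(e-h_1(w))<d\qquad(k\ge0).$$
If $h_2(w_k)\ge d$ for all $k\le N$, then none of these values equals $e$, and Lemma 2 gives
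$$h_2(w_N)\le e+\alpha^N(h_2(w)-e)<d,$$
a contradiction. Hence $w_k\in S$ for some $k\le N$, and
$$\nu\le h_1(w_k)\le e-\alpha^N(\nu-h_1(w)).$$
The number $N$ does not depend on $v$. Choosing $v$ with $e$ close enough to $\nu$ gives a contradiction.

*Step 2.* Fix $\sigma\in\Sigma$ with $\alpha\sigma(1+\delta)/\beta\le\delta$. Let $v\in S$ have value $e$, and put $x=\beta v+\sigma(p-\beta v)$. By (5),
$$h(x)\le e-\sigma(e-h(p))<e=h(-\alpha v).$$
Thus (3) applies to $x$ and $-\alpha v$. We have
$$\alpha x+\beta(-\alpha v)=\beta w,\qquad w=\frac{\alpha\sigma}{\beta}(p-\beta v),$$
and $w\in D$ by the choice of $\sigma$. Step 1 and (3) give
$$\nu\le h_1(w)\le e-\alpha\sigma(\nu-h(p)).$$
Again, taking $e$ close to $\nu$ gives a contradiction. □

**Lemma 4.** *Suppose that $z\in U$ is not a peak. Let $k\ge1$, let $u_1,\dots,u_k\in U$ satisfy $h(u_i)<h(z)$, and let $\sigma_1,\dots,\sigma_k\in\Sigma$. Then $\sum_i\sigma_i(u_i-z)\ne0$.*

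**Proof.** We may assume $z=0$ and $\alpha\le\beta$. Put $\rho=\alpha\beta$. For $u\in\mathbb R^n$ and $\sigma\in\Sigma$ with $\sigma u\in U$, write
$$Q_u(\sigma)=\frac{h(\sigma u)-h(0)}{\sigma}.$$
Let $C$ be the set of those $u$ for which $Q_u(\sigma)<0$ for some $\sigma$. Clearly $0\notin C$. It suffices to show that $C$ is closed under addition and under multiplication by elements of $\Sigma$.

If $Q_u(\sigma)<0$, then (5) gives $Q_u(\sigma\tau)\le Q_u(\sigma)$ for all $\tau\in\Sigma$. Also, for each $\sigma\in\Sigma$, we have $\rho^j\in\sigma\Sigma$ for all large $j$. Therefore, for $u\in C$ and $\tau\in\Sigma$,
$$q(u):=\inf_\sigma Q_u(\sigma)=\lim_{j\to\infty}Q_u(\tau\rho^j)<0.$$
It follows that $\tau u\in C$ and $q(\tau u)=\tau q(u)$.

We next show that $q(u)$ is finite. Put $u'=-(\alpha/\beta)u$, and choose $\sigma_0\in\Sigma$ with $Q_u(\sigma_0)<0$ and $\sigma_0u'\in U$. Since $0$ is not a peak,
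$$\alpha Q_u(\sigma)+\beta Q_{u'}(\sigma)\ge0\qquad(\sigma\in\sigma_0\Sigma).$$
Hence $Q_{u'}>0$ on $\sigma_0\Sigma$, and Lemma 2 gives $Q_{u'}\le Q_{u'}(\sigma_0)$ there. Thus $q(u)\ge-(\beta/\alpha)Q_{u'}(\sigma_0)$.

Now let $u,v\in C$ with $q(u)<q(v)$. Then
$$q(\beta u)=\beta q(u)\le\alpha q(u)<\alpha q(v)=q(\alpha v).$$
So $h(\rho^j\beta u)\ne h(\rho^j\alpha v)$ for large $j$. Since
$$\alpha(\rho^j\beta u)+\beta(\rho^j\alpha v)=\rho^{j+1}(u+v),$$
condition (3) gives
$$Q_{u+v}(\rho^{j+1})\le\frac{Q_{\beta u}(\rho^j)}{\beta}+\frac{Q_{\alpha v}(\rho^j)}{\alpha}.$$
Letting $j\to\infty$, we obtain
$$u+v\in C,\qquad q(u+v)\le q(u)+q(v).\tag{6}$$

Finally, let $q(u)=q(v)$. This value is finite and negative, so $q(u)<q(\alpha v)$. By (6), $u+\alpha v\in C$ and $q(u+\alpha v)<q(v)<q(\beta v)$. Applying (6) to $u+\alpha v$ and $\beta v$ gives $u+v\in C$. □

**Proof of Theorem 1.** (a) A point $w$ with $g(w)=\mu$ is either a minimizer of $h$ or a peak. In both cases $w\in M(h)$, and for each $c>\mu$ we can write
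$$w=\alpha w_1+\beta w_2,\qquad w_1,w_2\in U,\qquad h(w_1)=h(w_2)<c.\tag{7}$$
For a minimizer this is trivial, and for a peak it follows from Lemma 3.

Let $z=\alpha x+\beta y$ with $x,y\in U$. The inequality $g(z)\le\alpha g(x)+\beta g(y)$ is clear if $z\in P$, and also if none of $x,y,z$ lies in $P$. By symmetry, we may therefore assume $z\notin P$ and $x\in P$.

*Case (i): $g(y)>\mu$.* Then $g(y)=h(y)$. For $c\in(\mu,h(y))$, write $x=\alpha x_1+\beta x_2$ as in (7). We have
$$z=\alpha(\alpha x_1+\beta y)+\beta(\alpha x_2+\beta y).$$
Since $z$ is not a peak, and (3) applies to both pairs $(x_i,y)$, we get $h(z)\le\alpha c+\beta h(y)$. Now let $c\downarrow\mu$.

*Case (ii): $g(y)=\mu$.* If $h(z)>\mu$, apply (7) to $x$ and to $y$ with $c=h(z)$. Then
$$\alpha^2(x_1-z)+\alpha\beta(x_2-z)+\alpha\beta(y_1-z)+\beta^2(y_2-z)=0,$$
which contradicts Lemma 4. Hence $g(z)=\mu$, as required.

Thus $g$ is $\alpha$-convex. Suppose that $g(m)=-\infty$ for some $m$. Every $z\in U$ can be written as $\alpha^km+(1-\alpha^k)y$ with $y\in U$, by taking $k$ large. Iterating the $\alpha$-convexity inequality gives $g(z)=-\infty$.

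(b) The statement is trivial if $g\equiv-\infty$, so let $g$ be real-valued. Put $d=h(m)$, and write $x=m+\beta v$, $y=m-\alpha v$. If the assertion fails, we may assume by symmetry that
$$g(x)<\min\{g(y),d\}.$$
The function $t\mapsto g(m-\alpha tv)$ is Lipschitz on $\mathbb F\cap[0,1]$, so its values are dense in $[\mu,g(y)]$. Choose $t\in\mathbb F\cap[0,1]$ with $g(x)<g(m-\alpha tv)<d$. Since $g(m)=\mu$, Lemma 1 gives $g(m+\beta tv)\le g(x)$. Replacing $v$ by $tv$, we may therefore assume
$$\mu\le g(x)<g(y)<d.$$
In particular, $y\notin P$.

If $x\notin P$, then $h(x)<h(y)<h(m)$, contrary to (3).

If $x\in P$, let $v_0$ be a witness for $x$. Choose $c\in(\mu,g(y))$ and $p\in U$ with $h(p)<c$. Lemma 3 provides $w=av_0+b(p-x)$, with $a,b\in\mathbb F$ arbitrarily small, such that $x'=x+\beta w$ satisfies $h(x')<c$. Put $y'=y-\alpha w$, so that $\alpha x'+\beta y'=m$. By (4), we can arrange that $y'\in U$ and $c<g(y')<d$. Then $y'\notin P$ and $h(x')<h(y')<h(m)$, again contrary to (3).

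(c) We may assume that $g$ is real-valued and $\alpha<\beta$. Put $r=\alpha/\beta\in\mathbb F\cap(0,1)$, and let $m\pm u\in U$. The points $x_k=m+(-r)^ku$ lie in $U$ and satisfy $\alpha x_k+\beta x_{k+1}=m$. By (b), $\min\{g(x_k),h(m)\}$ does not depend on $k$. By (4), $g(x_k)\to g(m)=\mu<h(m)$. Hence $g(m+u)=\mu$.

(d) We use the classical density argument of Steinhaus. The set $P$ is contained in the measurable set $M(h)\cap\{h>\mu\}$. Suppose that the latter has positive measure. Then there are real numbers $c>\mu$, $\varepsilon>0$ and $c'\ge c+\varepsilon$ such that
$$A=M(h)\cap\{c'\le h<c'+\alpha\varepsilon\}$$
has positive measure.

Let $a\in A$ be a density point of $A$. Both $A-a$ and $\beta(A-a)$ have density one at the origin, so their intersection has positive measure. By continuity of translation in $L^1$, the set $A$ meets $\alpha y+\beta A$ for all $y$ close to $a$. Since $a\in M(h)$, we can choose such a $y\in U$ with $h(y)<c$. Take $x\in A$ with $\alpha y+\beta x\in A$. Then (3) yields
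$$c'\le h(\alpha y+\beta x)<\alpha(c'-\varepsilon)+\beta(c'+\alpha\varepsilon)=c'-\alpha^2\varepsilon,$$
a contradiction.

Hence $P$ is null and $g=h$ almost everywhere. By (a), $g$ is real-valued. It is Jensen convex by Lemma 1 and bounded above on a set of positive measure, so it is continuous and convex. □

The following identity is known, and special cases of it are used in [7]. We include a proof because some published derivations are incomplete, as noted in [16].

**Lemma 5.** *Let $K$ be invex with respect to $\eta$, and assume Condition C. For $x,y\in K$, put $\gamma(t)=y+t\eta(x,y)$. Then*
$$\eta(\gamma(s),\gamma(t))=(s-t)\eta(x,y)\qquad(s,t\in[0,1]).$$

**Proof.** The first identity of Condition C gives $\eta(y,\gamma(t))=-t\eta(x,y)$, so $\gamma(t)+\eta(y,\gamma(t))=y$. Apply the same identity to the pair $(y,\gamma(t))$ with $\lambda=1$. This gives $\eta(\gamma(t),y)=t\eta(x,y)$. Thus, for every $u,w\in K$ and $\lambda\in[0,1]$,
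$$\eta(w+\lambda\eta(u,w),w)=\lambda\eta(u,w)=-\eta(w,w+\lambda\eta(u,w)).$$
For $s<t$, take $u=y$, $w=\gamma(t)$ and $\lambda=1-s/t$. Then $w+\lambda\eta(u,w)=\gamma(s)$, and the assertion follows for both orders of $s,t$. Taking $\lambda=0$ settles the case $s=t$. □

**Proof of Theorem 2.** Put $H=G\circ f$ and fix $x,y\in K$. For $w=y+\eta(x,y)$, Condition C gives $\eta(x,w)=0$. If $H(w)>H(x)$, then (1), applied to $(x,w)$, gives
$$H(w)<\alpha H(x)+\beta H(w)<H(w),$$
which is impossible. This proves the endpoint inequality.

Let $\Phi(t)=H(\gamma(t))$ on $[0,1]$, and let $\varphi$ be its restriction to $(0,1)$. Then
$$\Phi(0)=H(y),\qquad\Phi(1)\le H(x).\tag{8}$$
By Lemma 5,
$$\gamma(t)+\lambda\eta(\gamma(s),\gamma(t))=\gamma(\lambda s+(1-\lambda)t).\tag{9}$$
Hence $\Phi$ satisfies (3) on $[0,1]$, and Theorem 1 applies to $\varphi$. Identity (9) also shows that the restriction of $\varphi$ to any open subinterval is, after an affine change of variable, a section of $f$.

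If (a) holds, then by (9) all sections are convex, and hence continuous on $(0,1)$. This gives (b)–(e). The converse implications take three steps.

*Step 1: the second half of (b) excludes peaks of $\varphi$, and so does (c). For $\alpha\ne1/2$, so do (e) and the second half of (d).*

Suppose that $m$ is a peak of $\varphi$, and let $g,\mu$ be as in Theorem 1. Then $m\in M(\varphi)$ and $\varphi(m)>\mu$, contrary to the second half of (b).

If $\varphi$ is measurable, Theorem 1(d) gives
$$\operatorname{ess\,limsup}_{s\to m}\varphi(s)=g(m)=\mu<\varphi(m),$$
contrary to (c).

If $\alpha\ne1/2$, Theorem 1(c) gives $g=\mu$ on $J=(0,1)\cap(2m-1,2m)$. Thus $J\subseteq M(\varphi)$, so the section corresponding to $\varphi|_J$ is flat and has infimum $\mu$. It is not constant, because $\varphi(m)>\mu$. If $\varphi$ is measurable, this section equals $\mu$ almost everywhere. These facts contradict the second half of (d) and condition (e), respectively.

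*Step 2: if $\varphi$ has no peaks, then $\Phi$ is $\alpha$-convex on $[0,1]$.*

Suppose that $m=\alpha s+\beta t$ and $\Phi(m)>\alpha\Phi(s)+\beta\Phi(t)$. By (3), $\Phi(s)=\Phi(t)<\Phi(m)$, so $s\ne t$ and $m\in(0,1)$. The points $\alpha s+\beta m$ and $\alpha t+\beta m$ lie in $(0,1)$, and by (3) their values are below $\Phi(m)$. Their combination with weights $\alpha,\beta$ is $m$. Hence $m$ is a peak of $\varphi$, a contradiction.

In particular, $\Phi(\alpha)\le\alpha\Phi(1)+\beta\Phi(0)$. By (8), this gives (2) and proves the last assertion of the theorem.

*Step 3: conclusion.* Under each of (b)–(e), with $\alpha\ne1/2$ in (d) and (e), the function $\varphi$ is now Jensen convex and bounded above on a test set. So it is convex on $(0,1)$. Step 2 gives
$$\Phi(\alpha^k)\le\alpha^k\Phi(1)+(1-\alpha^k)\Phi(0),$$
whence $\Phi(0+)\le\Phi(0)$. Similarly, $\Phi(1-)\le\Phi(1)$. Thus $\Phi$ is convex on $[0,1]$, and (8) yields
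$$\psi(\lambda):=\Phi(\lambda)-\lambda H(x)-(1-\lambda)H(y)\le0\qquad(0\le\lambda\le1).$$
This is G-preinvexity.

If $f(x)\ne f(y)$, then $\psi(\alpha)<0$ by (1). A nonpositive convex function on $[0,1]$ that vanishes at an interior point vanishes identically. Hence $\psi<0$ on $(0,1)$, which is semistrict G-preinvexity. □

**Proof of Theorem 3.** Let $P,g,\mu$ be as in Theorem 1, and put $Z=\{g=\mu\}$. By Theorem 1(a),
$$Z\subseteq\overline{\{h<c\}}\qquad\text{for every }c>\mu.\tag{10}$$

(a) Suppose that $m\in P$. By Theorem 1(c), $U\cap(2m-U)\subseteq Z$. If $U=\mathbb R^n$, then (10) shows that $\{h<c\}$ is dense. For any $U$, a line through $m$ meets $U\cap(2m-U)$ in an interval that is unbounded or has an endpoint on the boundary of $U$. So (10) also shows that $\{h<c\}$ lies in no compact subset of $U$. Both alternatives of the hypothesis are contradicted.

Hence $P=\emptyset$, and $h$ is $\alpha$-convex. The last assertion follows from Lemma 1 and the definition of a test set.

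(b) If $P=\emptyset$, then $h=g$ is convex by Theorem 1(d). Otherwise $g\equiv\mu$ by Theorem 1(c), and $h=\mu$ almost everywhere by Theorem 1(d).

(c) By (10), $Z$ lies in a compact set $L\subseteq U$. In particular $Z\ne U$, so $g$ is real-valued.

Let $m\in P$ and $z\in Z$. By Lemma 1, $m+t(z-m)\in Z$ for all rational $t\in[0,1]$. By Theorem 1(b), the reflected point $m-t(z-m)$ belongs to $Z$ whenever it belongs to $U$. If the segment from $m$ to $2m-z$ left $U$, its first point outside $U$ would be a limit of points of $Z$, and so would lie in $L\subseteq U$. This is impossible. Therefore $2m-z\in U$, and hence $2m-z\in Z$.

So $Z$ is symmetric about every peak. Two distinct peaks $m,m'$ would make the nonempty bounded set $Z$ invariant under translation by $2(m'-m)\ne0$. Thus there is at most one peak, and the stated description follows from Theorem 1(a) and (b).

Conversely, let $h$ be obtained from $g$ as described, and let $h(x)\ne h(y)$. If $(x+y)/2\ne m$, then (3) follows from the Jensen convexity of $g$ and $g\le h$. If $(x+y)/2=m$, then $x,y\ne m$ and $g(x)\ne g(y)$. The symmetry of $\min\{g,d\}$ forces $g(x)\ge d$ and $g(y)\ge d$, so (3) holds again. □
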